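\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}

\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\goal}{\mathcal{Y}}

\title{Optimal Information Provision for Hybrid Workers\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner sends a public signal about an infectious risk parameter, and workers respond by choosing between in-person and remote work. The planner wants the equilibrium to fall in a fixed set as often as possible. For a bounded, continuous prior and a closed convex set, Shah, Amin and Jaillet found the optimal value and an optimal mechanism in four regimes. Their proof passes through mean-preserving contractions, a finite-dimensional program and an implementation argument. We give a short, self-contained proof of the whole theorem that needs none of these. It rests on a classical one-line inequality: among events of a given probability, a lower tail has the smallest mean. The planner's set only has to be closed. Under the same assumptions, a few more lines give an explicit solution in the case their theorem omits, where the prior mean lies between desirable beliefs but success cannot be guaranteed.
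\end{abstract}

\section{Introduction}
\subsection{Motivation}

\noindent During an epidemic, a planner can affect the occupancy of a workplace by choosing what to disclose about the risk of infection. Shah, Amin and Jaillet \cite{saj22} model this as a problem of information design. Their main result \cite[Theorem 3.1]{saj22} concerns a bounded, continuous risk parameter and a \textit{stateless} objective, meaning that the set of desirable outcomes is the same at every level of risk. It distinguishes regimes by the position of the prior mean relative to the mean beliefs that produce a desirable outcome. In two regimes, (R1) and (R2a), the planner can succeed with certainty. The substance of the theorem lies in the other two, (R3) and (R4), where all desirable beliefs are on one side of the prior mean. There it is optimal to announce whether the risk exceeds a threshold, and the theorem gives formulas for the threshold and the value.

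\noindent We show that both formulas come directly from one inequality. Let $L(q)$ be the integral of the prior's quantile function over $[0,q]$. The integral of the risk parameter over any event of probability $q$ is at least $L(q)$. Applied to the event that the posterior mean is low enough, this gives the formula in (R3). Applied to the event that the posterior mean is too low, it gives the formula in (R4). The case of equality is a lower tail, and announcing whether that tail occurred is the optimal mechanism.

\noindent Section \ref{sec:model} recalls the model. In Section \ref{sec:design} we reduce it to a problem about posterior means (Proposition \ref{prop:eq}), and state the inequality (Lemma \ref{lem:tail}), the theorem of \cite{saj22} (Theorem \ref{thm:main}) and the solution of the remaining case (Theorem \ref{thm:gap}). Section \ref{sec:example} gives an example in which three signals are necessary. The proofs are in the appendix. They invoke no result from \cite{saj22} or from the information design literature.

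\subsection{Related Literature}

\noindent The problem is one of Bayesian persuasion \cite{kg11} in which only the posterior mean matters. The proof in \cite{saj22} first bounds the number of signals using \cite{candogan19}. It then identifies the feasible distributions of posterior means with mean-preserving contractions of the prior \cite{gk16}, and writes a finite program as in \cite{cs21}. A perturbation in the convex order reduces the program to two signals. After the program is solved, a second perturbation establishes a tangency between integrated distribution functions, from which a partition is recovered. The authors' later treatment \cite{saj23} also starts from a bound on the number of signals and the contraction constraints (Lemmas 2 and 3 there). Our proof retains only one instance of the easy, necessary direction of those constraints, and proves it directly. Every other step is dropped. We also do not need the duality theory of \cite{dm19} or the description of extreme points in \cite{absy23}.

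\noindent The tool we use is not new. Lemma \ref{lem:tail} is the bathtub principle \cite[Theorem 1.14]{ll01}, and its proof is that of the Neyman--Pearson lemma \cite{np33}. The optimality of a cutoff for a receiver with two actions, which corresponds to a half-line of desirable beliefs, appears in Kolotilin \cite{kolotilin15}. Renault, Solan and Vieille \cite[Section 3.1]{rsv17} obtain it for finitely many states from a linear program. The probability of a tail with a prescribed mean is known in risk analysis as the buffered probability of exceedance \cite{mu18}. Closest to our argument, Bacchiocchi, Cesari and Colomboni \cite[Lemma 1 and Theorem 1]{bcc26} use the same rearrangement under a uniform prior to replace a signal by a tail with the same mean. Their aim is an approximation guarantee for partitions. Our contribution is the observation that this comparison, applied to all signals on one side of a desirable belief at once, proves the entire theorem of \cite{saj22}, including its formulas.

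\noindent When the prior mean lies between desirable beliefs, the appendix of \cite{saj22} proposes solving a family of convex programs. This case is discussed further in \cite{saj23}, and it is related to the three-action problems of \cite{gk16} and to bi-pooling \cite{absy23}. We include its solution as a by-product of the short proof and make no claim of priority for it.

\section{Model and Problem Formulation}
\label{sec:model}

\noindent The model is that of \cite{saj22}, without the assumptions that we do not use.

\subsection{Agents and Infectious Risk}

\noindent A unit mass of agents is divided into $K$ groups. Group $k$ has mass $x_k$, and its members gain $v_k$ from working in person, where $v_1>\dots>v_K>0$. An outcome is a vector $\y\in B:=\prod_k[0,x_k]$ listing the mass of each group that works remotely. We write $\|\y\|=\sum_k y_k$. Remote work has utility $0$, and in-person work has utility $v_k-\beta(\theta,\y)$, where
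\[
\beta(\theta,\y)=\theta c_1(\|\y\|)+c_2(\|\y\|).
\]
The functions $c_1,c_2:[0,1]\to[0,\infty)$ are continuous, $c_1$ is strictly decreasing, and $c_2$ is non-increasing. The risk parameter $\theta\in[0,M]$ has mean $\mu$ and a distribution function $F$ that is \emph{continuous} on $\R$, so there are no atoms. We assume neither a density nor full support.

\noindent Utilities are affine in $\theta$, so a public belief matters only through its mean. An outcome $\y\in B$ is an \textit{equilibrium at the mean belief} $\tau\ge0$ if, for every $k$,
\begin{equation}
y_k>0\ \Longrightarrow\ v_k\le\beta(\tau,\y),
\qquad
y_k<x_k\ \Longrightarrow\ v_k\ge\beta(\tau,\y).
\label{eq:nash}
\end{equation}

\subsection{Signalling and the Planner's Objective}

\noindent The planner commits to a mechanism $\pi$, which draws a public signal $i$ from a distribution $g_\theta$ depending measurably on $\theta$. The signal space may be any measurable space. Let $X=\E[\theta\mid i]$ be the posterior mean, and write $\E[Z;A]$ for $\E[Z\,\ind_A]$. By the definition of conditional expectation,
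\begin{equation}
\E[\theta;A]=\E[X;A]\qquad\text{for every event $A$ determined by $X$.}
\label{eq:bayes}
\end{equation}
A mechanism is \textit{monotone partitional} with thresholds $0=t_0\le\dots\le t_m=M$ if it announces which of the intervals between consecutive thresholds contains $\theta$. Intervals of probability zero are allowed and play no role.

\noindent After seeing the signal, the agents play an equilibrium at $X$. The planner has a closed set $\goal\subseteq\R^K$ of desirable outcomes, and $V(\pi)$ is the probability that the equilibrium lies in $\goal$. We seek $V^*=\sup_\pi V(\pi)$ and a mechanism attaining it.

\section{Stateless Information Design}
\label{sec:design}

\subsection{Equilibrium Characterization}

\noindent The game enters the design problem only through the set of \textit{desirable beliefs}
\[
D=\{\tau\ge0:\text{ some equilibrium at $\tau$ lies in }\goal\}.
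\]

\begin{prop}
\label{prop:eq}
There is exactly one equilibrium at each $\tau>0$. The set $D$ is closed, and every mechanism satisfies
\begin{equation}
V(\pi)=\Prob\{X\in D\}.
\label{eq:obj}
\end{equation}
If $\goal$ is also convex, then $D$ is a union of at most $K$ disjoint closed intervals.
\end{prop}

\noindent The last assertion recovers the intervals $[\underline\theta_k,\bar\theta_k]$, $1\le k\le\tilde K$, in terms of which \cite{saj22} states its theorem. We will not use it. Everything below holds for the objective \eqref{eq:obj} with any nonempty closed $D\subseteq[0,\infty)$. If $D$ is empty, every mechanism has value $0$.

\subsection{Optimal Information Design}

\noindent Consider a signal sent with probability $\lambda$ when $\theta\le t$ and with probability $\alpha$ when $\theta>t$. If it has positive probability, Bayes' rule gives its posterior mean as
\[
\delta(\alpha,\lambda,t)=\frac{\lambda\,\E[\theta;\theta\le t]+\alpha\,\E[\theta;\theta>t]}{\lambda F(t)+\alpha(1-F(t))}.
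\]
The regimes of \cite{saj22} are the following.
\begin{itemize}
\item[(R1)] $\mu\in D$.
\item[(R2)] $\mu\notin D$, and $D$ has points on both sides of $\mu$.
\item[(R2a)] (R2) holds, and $\delta(\alpha,\lambda,t)$ and $\delta(1-\alpha,1-\lambda,t)$ both lie in $D$ for some $t\in[0,M]$ and $\alpha,\lambda\in[0,1]$.
\item[(R3)] Every point of $D$ is smaller than $\mu$.
\item[(R4)] Every point of $D$ is larger than $\mu$.
\end{itemize}
When $\mu\notin D$, let $a$ be the largest point of $D$ below $\mu$ and $b$ the smallest point of $D$ above $\mu$, whenever these exist. In the notation of \cite{saj22}, $a=\bar\theta_{\tilde K}$ in (R3) and $b=\underline\theta_1$ in (R4).

\noindent For $q\in[0,1]$, let $F^{-1}(q)=\min\{t\in[0,M]:F(t)\ge q\}$. Define
\[
T_q=\{\theta\le F^{-1}(q)\},\qquad
L(q)=\int_0^qF^{-1}(u)\,du,\qquad
h(c)=\max\{q\in[0,1]:L(q)\le cq\}.
\]
The maximum exists because $L$ is continuous and $L(0)=0$. Continuity of $F$ gives $\Prob(T_q)=q$.

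\begin{lemma}
\label{lem:tail}
Every event $A$ of probability $q$ satisfies $\E[\theta;A]\ge\E[\theta;T_q]=L(q)$.
\end{lemma}

\noindent The event $A$ may depend on the planner's randomization as well as on $\theta$. This is why the lemma bounds the value of every mechanism, however many signals it uses. To state the theorem, set
\[
q_1^*=\min\Big\{h(a),\frac{M-\mu}{M-a}\Big\},
\qquad
q_2^*=\inf\Big\{q\ge\frac{b-\mu}{b}:\ q\le h\Big(b-\frac{b-\mu}{q}\Big)\Big\}.
\]

\begin{theorem}[Shah, Amin and Jaillet \cite{saj22}, for finite unions of intervals]
\label{thm:main}
Let $F$ be a continuous prior on $[0,M]$, and let $D\subseteq[0,\infty)$ be nonempty and closed.
\begin{itemize}
\item[(R1)] $V^*=1$, attained by the monotone partitional mechanism with thresholds $0,M$.
\item[(R2a)] $V^*=1$, attained by the two-signal mechanism with
\[
g_\theta(1)=\lambda\,\ind\{\theta\le t\}+\alpha\,\ind\{\theta>t\},\qquad g_\theta(2)=1-g_\theta(1).
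\]
\item[(R3)] $V^*=q_1^*$, attained by the monotone partitional mechanism with thresholds $0$, $F^{-1}(q_1^*)$, $M$.
\item[(R4)] $V^*=1-q_2^*$, attained by the monotone partitional mechanism with thresholds $0$, $F^{-1}(q_2^*)$, $M$.
\end{itemize}
\end{theorem}

\noindent The proof also shows that the term $(M-\mu)/(M-a)$ in $q_1^*$ is redundant, and that the constraint $q\ge(b-\mu)/b$ in $q_2^*$ can be replaced by $q>0$.

\noindent In (R2), the planner can use both a lower tail with mean $a$ and an upper tail with mean $b$. The solution depends on whether these two tails cover the whole prior.

\begin{theorem}
\label{thm:gap}
Under the assumptions of Theorem \ref{thm:main}, the value in regime (R2) is
\[
V^*=\min\{1,\ q_1^*+1-q_2^*\}.
\]
\begin{itemize}
\item[(i)] If $q_1^*\ge q_2^*$, then (R2a) holds with $t=F^{-1}(q_2^*)$, $\lambda=1$ and $\alpha=1-\frac{\mu-a}{(b-a)(1-q_2^*)}$.
\item[(ii)] If $q_1^*<q_2^*$, then (R2a) fails, and the monotone partitional mechanism with thresholds $0$, $F^{-1}(q_1^*)$, $F^{-1}(q_2^*)$, $M$ is optimal. If also $q_1^*>0$ and $q_2^*<1$, then no mechanism with at most two signals is optimal.
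\end{itemize}
\end{theorem}

\section{A Numerical Example}
\label{sec:example}

\noindent Take two groups of mass $1/2$, with $v_1=2$, $v_2=3/2$, $c_1(u)=1-u$ and $c_2=0$. Suppose that the planner wants the groups to have similar attendance, so that $\goal=\{\y:|y_1-y_2|\le1/4\}$. By \eqref{eq:nash}, the equilibrium in-person mass is at least $3/4$ exactly when $\tau\le2$, and at most $1/4$ exactly when $\tau\ge8$. These are the desirable cases, so $D=[0,2]\cup[8,\infty)$.

\noindent Let $\theta$ be uniform on $[0,M]$ with $8<M<16$. This is regime (R2), with $q_1^*=4/M$ and $q_2^*=16/M-1$. The probabilities of success are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$M$ & No information & Full information & Optimal mechanism\\
\hline
$10$ & $0$ & $2/5$ & $4/5$\\
$14$ & $0$ & $4/7$ & $1$\\
\hline
\end{tabular}
\end{center}
For $M=10$, the planner announces which of $[0,4]$, $(4,6]$ and $(6,10]$ contains $\theta$. Two signals do not suffice, although $\goal$ is convex. For $M=14$, the mechanism of (R2a) with $t=2$, $\lambda=1$ and $\alpha=1/36$ induces the posterior means $2$ and $8$.

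\section{Concluding Remarks}

\noindent For a bounded, continuous prior and a closed set of desirable outcomes, the stateless value depends on that set only through the nearest desirable belief on each side of the prior mean. Comparing an event with a tail gives both the value and an optimal mechanism. The argument needs success to be determined by the posterior mean, so it does not address the stateful objectives that \cite{saj22} treats separately by linear programming.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:eq}}

\noindent \textit{Existence.} The function $\y\mapsto\int_0^{\|\y\|}(\tau c_1(u)+c_2(u))\,du-\sum_kv_ky_k$ has partial derivatives $\beta(\tau,\y)-v_k$. A maximizer over the compact box $B$ therefore satisfies \eqref{eq:nash}.

\smallskip
\noindent \textit{Monotonicity and uniqueness.} Let $\y$ and $\y'$ be equilibria at $\tau\le\tau'$, where $\tau'>0$. Suppose that $y_k>y_k'$ for some $k$. Then \eqref{eq:nash} gives $\beta(\tau',\y')\le v_k\le\beta(\tau,\y)$. As the benefits are strictly ordered, it also gives $y_j'=0$ for $j<k$ and $y_j=x_j$ for $j>k$. Hence $\|\y\|>\|\y'\|$, so $\beta(\tau',\y')>\beta(\tau',\y)\ge\beta(\tau,\y)$, a contradiction. Thus $\y\le\y'$ coordinatewise, and the case $\tau=\tau'$ gives uniqueness.

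\smallskip
\noindent \textit{The objective.} By \eqref{eq:bayes}, $\E[\theta;X=0]=0$. Since $\theta>0$ almost surely, $X>0$ almost surely, and \eqref{eq:obj} follows from uniqueness. The pairs $(\tau,\y)$ satisfying \eqref{eq:nash} form a closed set and $B\cap\goal$ is compact, so $D$ is closed.

\smallskip
\noindent \textit{Intervals.} By \eqref{eq:nash}, each equilibrium lies on one of the segments
\[
Z_k=\{\y\in B:\ y_j=0\text{ for }j<k,\ \ y_j=x_j\text{ for }j>k\}.
\]
Indeed, take the first $k$ with $y_k>0$, or $k=K$ if there is none. If $\goal$ is convex, then $\goal\cap Z_k$ is a closed segment, possibly empty. By monotonicity, the beliefs with an equilibrium in it form an interval, which is closed by the preceding paragraph. Merging those of the $K$ intervals that meet proves the last assertion. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

\noindent With $t=F^{-1}(q)$, we have pointwise
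\[
(\theta-t)(\ind_A-\ind_{T_q})\ge0.
\]
Take expectations. The terms in $t$ cancel because $\Prob(A)=\Prob(T_q)$, which proves the inequality. For the equality, $\theta$ has the law of $F^{-1}(U)$ with $U$ uniform on $[0,1]$, and $F^{-1}(U)\le t$ exactly when $U\le F(t)=q$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent \textbf{(R1), (R2a).} By the definition of the regime, every posterior mean of the stated mechanism lies in $D$.

\medskip
\noindent \textbf{(R3).} Let $p=h(a)$, the largest $q\in[0,1]$ with $L(q)\le aq$. This inequality fails at $q=1$, where $L(1)=\mu$, so by continuity it is an equality at $p$. For any mechanism, let $q=\Prob\{X\le a\}$. Lemma \ref{lem:tail} and \eqref{eq:bayes} give $L(q)\le\E[X;X\le a]\le aq$. Therefore
\begin{equation}
\Prob\{X\le a\}\le p,\qquad \E[\theta;T_p]=ap.
\label{eq:low}
\end{equation}
Since $D\subseteq[0,a]$, the first relation gives $V^*\le p$. By the second, announcing whether $T_p$ occurred induces the belief $a\in D$ with probability $p$, and so is optimal.

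\noindent To match the formula, note that $\mu=L(1)\le ap+M(1-p)$. This says that $p\le(M-\mu)/(M-a)$, so $p=q_1^*$.

\medskip
\noindent \textbf{(R4).} Let $r$ be the smallest $q\in[0,1]$ with
\begin{equation}
L(q)\le\mu-b(1-q).
\label{eq:line}
\end{equation}
This inequality holds at $q=1$ and fails at $q=0$, so by continuity $r$ exists, is positive, and gives equality. For any mechanism, let $q=\Prob\{X<b\}$. Lemma \ref{lem:tail} and \eqref{eq:bayes} give $L(q)\le\mu-\E[X;X\ge b]\le\mu-b(1-q)$. Therefore
\begin{equation}
\Prob\{X\ge b\}\le1-r,\qquad \E[\theta;T_r^c]=b(1-r).
\label{eq:high}
\end{equation}
Since $D\subseteq[b,\infty)$, the first relation gives $V^*\le1-r$. By the second, announcing whether $T_r$ occurred induces the belief $b\in D$ with probability $1-r$, and so is optimal.

\noindent To match the formula, note that $L(q)/q$ is non-decreasing, being the average of $F^{-1}$ over $[0,q]$. For $0<q\le1$, it follows that $q\le h(c)$ if and only if $L(q)\le cq$. With $c=b-(b-\mu)/q$, the latter is exactly \eqref{eq:line}. Since $L\ge0$, \eqref{eq:line} also implies $q\ge(b-\mu)/b$. The set defining $q_2^*$ lies in $(0,1]$, so it is the solution set of \eqref{eq:line}, and $r=q_2^*$. \qed

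\subsection{Proof of Theorem \ref{thm:gap}}

\noindent The derivations of \eqref{eq:low} and \eqref{eq:high}, and of $p=q_1^*<1$ and $r=q_2^*>0$, used only $a<\mu$ and $\mu<b$. They remain valid in (R2). As $D$ misses $(a,b)$, adding the two bounds gives $V^*\le\min\{1,p+1-r\}$.

\smallskip
\noindent (i) Suppose that $r\le p=h(a)$. Then $\mu-b(1-r)=L(r)\le ar$, which rearranges to
\[
w:=\frac{\mu-a}{b-a}\le1-r.
\]
Hence $\alpha=1-w/(1-r)$ lies in $[0,1)$. The stated mechanism sends signal $2$ only on $T_r^c$, and there with constant probability $1-\alpha$. This signal has total probability $w\in(0,1)$ and, by \eqref{eq:high}, posterior mean $b$. Since $\mu=(1-w)a+wb$, signal $1$ has posterior mean $a$. Thus (R2a) holds and $V^*=1$.

\smallskip
\noindent (ii) Suppose that $p<r$. Then $T_p$ and $T_r^c$ are disjoint, and they are the outer cells of the stated partition. By \eqref{eq:low} and \eqref{eq:high}, they induce the beliefs $a$ and $b$ with probabilities $p$ and $1-r$. Hence $V^*=p+1-r<1$, and (R2a) fails.

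\noindent Finally, since $V^*<1$, a mechanism with at most two signals has at most one successful signal of positive probability. By \eqref{eq:low} and \eqref{eq:high}, its value is at most $\max\{p,1-r\}$. This is less than $V^*$ when $p>0$ and $r<1$. \qed

\end{document}
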